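\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{xcolor}
\usepackage{mdframed}
\mdfsetup{linecolor=white, backgroundcolor=gray!20}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}

\title{Smoothed Relaxation of Flocks with Permanent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
We give a smoothed analysis of the Vicsek-Cucker-Smale model of bird flocking
in the regime where links, once formed, do not break.
If the initial velocities and the pairwise interaction ranges are randomly
perturbed, then, with high probability, a system of $m\geq 2$ flocks
stops merging within $N^{O(\log m)}$ steps and relaxes exponentially fast
from then on. Here $N$ bounds the number of birds, the magnitude of the input,
and the inverses of the weights and noise levels.
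The bound holds even if the birds use the history of the network to decide
whom to listen to. For this wider class of systems we prove that
quasi-polynomial time is necessary: the birds can be made to execute
a form of Karmarkar-Karp differencing.
We also obtain a polynomial bound for slow birds on a line, and we extend the
upper bound to breakable links under hysteresis, provided that the weights are fixed
and the perturbation is applied after a polynomial delay.
\end{abstract}

\section{Introduction}

The Vicsek-Cucker-Smale model~\cite{CS, Vicsek} describes $n\geq 2$ birds
that average their velocities over an undirected network $G_t$, whose connected
components are called {\em flocks}. The position and velocity of bird $i$
lie in $\mathbb{R}^d$ and obey
\begin{equation}\label{model}
\begin{cases}
\, x_i(t+1)= x_i(t)+ v_i(t+1); \\
\, v_i(t+1)= v_i(t) + a_i(t)\sum_{j\in \Gamma_i(t)}\bigl( v_j(t) - v_i(t)\bigr),
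\end{cases}
\end{equation}
where $\Gamma_i(t)$ is the set of neighbors of $i$ in $G_t$.
The dimension $d$ is fixed, and unspecified constants depend only on $d$.
The weights $a_i(t)$ may be any function of $G_t$ such that $a_i(t)$ and
$1-a_i(t)|\Gamma_i(t)|$ are both at least some $\rho>0$.
This allows for fixed weights as well as Vicsek's choice $1/(|\Gamma_i(t)|+1)$.

Birds become linked when they come within range of each other. To prevent the
network from oscillating, one adds a hysteresis rule that keeps an edge in place
as long as the relative speed of its endpoints is below a threshold.
Chazelle~\cite{ChFlock} showed that edges then cease to disappear after singly
exponential time. The long wait comes afterwards, when flocks can only merge:
for rational inputs, the last merger may take a tower-of-twos
of height $\Theta(\log n)$.\footnote{The lower bound in~\cite{ChFlock} uses
a few small prescribed velocity reversals, which are not part of our model.
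For real inputs there is no worst-case bound at all, as two nearly parallel birds show.}
Chazelle and Karntikoon~\cite{CK1, CK2} asked when relaxation is quick.
For fixed weights and at most $m$ flocks, they bounded the time needed to come
within $\eps$ of the limit velocities by
$O(n^2/\rho)^{m+2}\log(n/\rho)+O(n^2/\rho)\log(1/\eps)$.
To do so, they forbade new links between birds of nearly equal velocity,
which removes the slow encounters responsible for the tower.
We allow these encounters and ask how long they go on once the input is slightly randomized.

We work in the merging regime, where links are {\em permanent}, as in~\cite{JE}.
Under hysteresis, this regime begins at time $0$ whenever the initial
relative speeds are below the threshold.
The network $G_0$ is arbitrary. For $t\geq 1$, we form $G_t$ by adding to $G_{t-1}$
every {\em attentive} pair $\{i,j\}$ such that $\|x_i(t)-x_j(t)\|\leq r_{ij}$.
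In the standard model all pairs are attentive at all times. More generally,
we allow any {\em attention rule}, that is, any function of $G_0,\ldots,G_{t-1}$,
to select the pairs that are attentive at time $t$. For example, a bird may stop
accepting newcomers once it has enough neighbors, or a channel may be down at certain times.

An adversary chooses $G_0$, the weights, the attention rule, the initial positions,
and nominal velocities $\bar v_i$. The input is then perturbed, once and for all, as follows.
\begin{itemize}
\item
We set $v_i(0)=\bar v_i+\sigma g_i$, where $0<\sigma\leq 1$ and
$g=(g_1,\ldots,g_n)$ is a standard Gaussian vector in $\mathbb{R}^{dn}$.
\item
The ranges $r_{ij}=r_{ji}\geq 0$ are drawn independently of each other and of $g$,
from distributions of bounded density; for example, uniformly in $[1,1+\sigma]$.
\end{itemize}
The instance has {\em size} at most $N$ if $n$, $1/\rho$, $1/\sigma$, $\|x_i(0)\|$,
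$\|\bar v_i\|$, the ranges, and their densities are all at most $N$.
Our main result is the following.

\begin{mdframed}
\begin{theorem}\label{main}
Consider a perturbed instance of size at most $N$, with permanent links and $m$ initial flocks,
and let $0<\delta<1/2$. There is a time $t_o=(N/\delta)^{O(\log 2m)}$ such that,
with probability at least $1-\delta$:
\begin{itemize}
\item[(a)] no two flocks merge after time $t_o$;
\item[(b)] for any $\eps\in(0,1)$, every velocity is within $\eps$ of its limit
from time $t_o+(n^2/\rho)\ln(1/\eps)$ on;
\item[(c)] if all pairs are always attentive, the network is constant from time $t_o$ on.
\end{itemize}
\end{theorem}
\end{mdframed}

Thus noise of inverse polynomial magnitude makes the convergence time quasi-polynomial,
whatever the number of flocks. Our hypotheses differ from those of~\cite{CK1},
whose bound is deterministic; in exchange for the noise, we need no rule against slow
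encounters, and the exponent drops from $m$ to $\log m$.

The difficulty is that the dynamics selects which birds get averaged together.
With fixed weights, the mean velocity of any given set of birds is Gaussian.
But there are exponentially many sets, and some of them have exponentially close means.
We must show that the dynamics cannot find them.
In~\S\ref{few}, we prove that birds destined for the same flock have velocities
within $N^{O(1)}/t$ of each other at time $t$. In~\S\ref{upper}, we use Galilean
invariance to prove that birds in different flocks are likely to have
velocities at least $N^{-O(1)}/t$ apart. Because the two estimates have the same
dependence on $t$, the number of flocks still waiting to merge is halved each time $t$
grows by a polynomial factor.

In~\S\ref{lower}, we show that the logarithm in the exponent cannot be removed.
We give instances, with a suitable attention rule, in which flocks are still merging at
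time $N^{\Omega(\log N)}$ with probability $1-o(1)$.
In~\S\ref{variants}, we treat slow birds on a line and links that can break.
Two questions remain open for $d\geq 2$: whether the smoothed bound is polynomial
when all pairs are attentive, and whether the noise in the ranges can be dispensed with.

Smoothed analysis is due to Spielman and Teng~\cite{ST}. It has been applied to dynamic
networks by perturbing a prescribed graph sequence~\cite{DFGN}; here the graphs are produced
by the motion. Random initial conditions for flocking were studied at high density by Tang and
Guo~\cite{TG}, and Chazelle~\cite{ChInf} perturbed thresholds to tame diffusive influence
systems. Our separation lemma plays the role that winner gaps play in discrete
optimization~\cite{BV}. The lower bound is modeled on the differencing method of Karmarkar
and Karp~\cite{KK}, which splits $n$ numbers into two sets with sums only
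$n^{-\Omega(\log n)}$ apart.

\section{Flocking with Few Switches}\label{few}

This section is deterministic, and edges may disappear.
A {\em switch} is a time $t\geq 1$ such that $G_t\neq G_{t-1}$.
A run of~(\ref{model}) is {\em $U$-bounded} if the following are all at most $U$:
$n$, $1/\rho$, the number of switches, the norms $\|x_i(0)\|$ and $\|v_i(0)\|$,
and the length of an edge whenever it enters the network.
Since velocities evolve by convex combinations, no speed ever exceeds $U$.
With permanent links there are fewer than $n^2$ switches, so an instance of size at most $N$
with $\|g\|\leq M$ gives a $U$-bounded run for $U=N^2+M$.

\subsection{Mixing}

Put $\tau=n^2/\rho$, and let $\Delta_A(t)$ be the diameter of $\{v_i(t): i\in A\}$.
The next estimate is standard.

\begin{lemma}\label{mix}
If $A$ is a flock of each of $G_s,\ldots,G_{t-1}$ and there are $j$ switches
strictly between $s$ and $t$, then
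$\Delta_A(t)\leq \bigl(2\sqrt{n/\rho}\,\bigr)^{j+1}e^{-(t-s)/\tau}\Delta_A(s)$.
\end{lemma}
\begin{proof}
It suffices to treat the case $j=0$ and $|A|\geq 2$. The averaging matrix $P$ of the flock is
self-adjoint for the inner product $\langle\cdot,\cdot\rangle_q$ with weights
$q_i=1/a_i\in[1,1/\rho]$. Let $f\in\mathbb{R}^A$ have $q$-mean zero.
Applying Cauchy-Schwarz along a path from its minimum to its maximum gives
\begin{equation}\label{dirichlet}
\langle f,(I-P)f\rangle_q=\sum_{\text{edges } \{k,l\}}(f_k-f_l)^2
\geq \frac{(\max f-\min f)^2}{n}\geq \frac{\|f\|_q^2}{\tau}.
\end{equation}
The diagonal of $P$ is at least $\rho$, so its eigenvalues are at least $2\rho-1$.
Hence $\|P^kf\|_\infty\leq \|P^kf\|_q\leq e^{-k/\tau}\sqrt{n/\rho}\,(\max f-\min f)$.
Apply this to the centered projection of the velocities on each unit vector.
\end{proof}

In a $U$-bounded run, the lemma gives
\begin{equation}\label{decay}
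\Delta_A(t)\leq (2U)^{U+2}e^{-(t-s)/\tau}.
\end{equation}
Call a sequence of consecutive steps that use the same network a {\em stretch}.
If a stretch leads from time $s$ to time $s'$ and $A$ is one of its flocks, then
\begin{equation}\label{stretch}
\sum_{t=s+1}^{s'}\Delta_A(t)\leq 2\tau\sqrt{n/\rho}\;\Delta_A(s).
\end{equation}
In particular, slow flocks are nearly rigid. If links are permanent and all speeds are at most $u$,
then, from the moment two birds share a flock, their relative position changes in total by at most
\begin{equation}\label{rigid}
4un^5/\rho^2 .
\end{equation}

\subsection{The line of sight}

It is shown in~\cite{ChFlock, CK1} that $v_i(t)$ approaches $x_i(t)/t$.
We need a version with no factor of $\log t$ and no exponential dependence on $n$ or $m$.
We get it by tracking $x_i(t)-tv_i(t)$, a quantity familiar from the
theory of hard spheres~\cite{Illner}.

\begin{lemma}\label{sight}
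There is $\beta=U^{O(1)}$ such that, in any $U$-bounded run and for any $t\geq 1$:
(i) every edge of $G_{t-1}$ or $G_t$ has length at most $\beta$ at time $t$;
(ii) $\|x_i(t)-tv_i(t)\|\leq\beta$; and
(iii) $v_i(t)$ has a limit $v_i^\infty$, with $\|v_i(t)-v_i^\infty\|\leq 2\beta/t$.
\end{lemma}
\begin{proof}
The run consists of at most $U+1$ stretches. By~(\ref{stretch}), each of them
lengthens an edge by at most $\kappa:=4U^2\tau$. This gives~(i), and it bounds the
spatial diameter of any flock by $W:=U\bigl(U+(U+1)\kappa\bigr)$.

Put $z(t)=x(t)-tv(t)$. In a stretch that starts at time $s$ and has matrix $P$,
we have $v(s+k)=P^kv(s)$, so
$$
z(s+k)=P^kz(s)+(I-P^k)x(s)+\sum_{l=1}^{k}\bigl(v(s+l)-v(s+k)\bigr).
$$
Consider the row of a bird $i$ in a flock $A$. The first term is a convex combination of
the vectors $z_j(s)$. The second has norm at most $W$. In the third,
$v_i(s+k)$ lies in the convex hull of the velocities of $A$ at time $s+l$,
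so the sum has norm at most $\sum_l\Delta_A(s+l)\leq\kappa$.
Thus $\max_i\|z_i\|$ grows by at most $W+\kappa$ per stretch, which proves~(ii). Finally,
$$
\frac{x_i(t+1)}{t+1}-\frac{x_i(t)}{t}=-\frac{z_i(t+1)}{t(t+1)},
$$
so $x_i(t)/t$ converges and is within $\beta/t$ of its limit. Together with~(ii), this gives~(iii).
\end{proof}

\section{The Smoothed Convergence Time}\label{upper}

We return to a perturbed instance of size at most $N$ with permanent links.
To {\em boost} a set of birds by a vector $u$ is to add $u$ to each of their initial velocities.
A flock of $G_t$ has never exchanged anything with the other birds.
Boosting it therefore leaves its internal motion unchanged, unless this
brings it into contact with an outsider. We first show that there is room to move.

\subsection{Near misses}

We say that there is an {\em $\eta$-near miss by time $t$} if some pair $\{k,l\}\notin G_t$ was
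attentive and within distance $r_{kl}+\eta$ at some time in $[1,t]$.
The bound below does not depend on $t$.

\begin{lemma}\label{miss}
For any $t\geq 1$, the probability of an $\eta$-near miss by time $t$ is at most $N^3\eta$.
\end{lemma}
\begin{proof}
Fix a pair $\{k,l\}$, and condition on $g$ and on all the other ranges. Consider the auxiliary run
in which this pair is never allowed to link. Let $D$ be its smallest distance in that run over the times in
$[1,t]$ at which it is attentive ($D=\infty$ if there are none).
The value of $D$ does not depend on $r_{kl}$. If $\{k,l\}\notin G_t$, the true run agrees with the
auxiliary one up to time $t$. A near miss of this pair therefore requires $D-\eta\leq r_{kl}<D$,
which has probability at most $N\eta$. Now sum over the pairs.
\end{proof}

\subsection{Flock separation}

\begin{lemma}\label{sep}
There is a constant $c$ such that, for any fixed $t\geq 1$ and $0<\delta<1/2$, with probability at least $1-\delta$,
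any two birds $i,j$ in different flocks of $G_t$ satisfy
$\|v_i(t)-v_j(t)\|>(\delta/N)^c/t$.
\end{lemma}
\begin{proof}
Set
$$
M=\sqrt{3dn/\delta},\qquad \eta=\frac{\delta}{3N^3},\qquad
h=\Bigl\lceil \frac{6n^2}{\delta}\Bigr\rceil,\qquad
\gamma=\frac{1}{3h}\min\Bigl\{\frac{\eta}{t},\ \frac{\sigma}{4M\sqrt n}\Bigr\}.
$$
Fix $i\neq j$. Let $E$ be the event that $\|g\|\leq M$, there is no $\eta$-near miss by time $t$,
the birds $i,j$ lie in different flocks of $G_t$, and $\|v_i(t)-v_j(t)\|\leq\gamma$.
Let $E_A$ be the part of $E$ on which the flock of $i$ at time $t$ is the set $A$.
For $1\leq l\leq h$, let $E_{A,l}$ be the image of $E_A$ under the boost of $A$ by
$u_l=3l\gamma e_1$, where $e_1$ is a fixed unit vector. The ranges are left unchanged.

We claim that this boost does not alter $G_0,\ldots,G_t$. Suppose that it preserves
$G_0,\ldots,G_{s-1}$, where $s\leq t$. Links being permanent, none of these graphs has an edge leaving $A$.
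So, at time $s$, the birds of $A$ have their velocities shifted by $u_l$ and their positions by $su_l$,
while the others are unaffected. The attentive pairs at time $s$ are the same as before.
Distances within $A$ and within its complement are unchanged.
An attentive pair across the cut was out of range by more than $\eta\geq s\|u_l\|$,
so it remains out of range. Thus $G_s$ is preserved, and the claim follows.

Consequently, at every point of $E_{A,l}$, the flock of $i$ at time $t$ is $A$ and
$v_i(t)-v_j(t)$ is within $\gamma$ of $u_l$. Both $A$ and $l$ can be read off from the point,
so the sets $E_{A,l}$ are pairwise disjoint. The boost translates $g$ by a vector of length
$\lambda\leq 1/(4M)$, and so it multiplies the Gaussian density on $E_A$ by at least
$e^{-M\lambda-\lambda^2/2}\geq 1/2$. It follows that
$$
1\geq\sum_{A,l}\Pr[E_{A,l}]\geq\frac h2\sum_A\Pr[E_A]=\frac h2\Pr[E].
$$
Summed over all $i,j$, the events $E$ have probability at most $2n^2/h\leq\delta/3$.
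By Markov's inequality, $\Pr[\|g\|>M]\leq\delta/3$. By Lemma~\ref{miss}, a near miss also has
probability at most $\delta/3$. Since $\gamma\geq(\delta/N)^c/t$ for a large enough constant $c$,
the lemma follows.
\end{proof}

\subsection{The last merger}\label{last}

We now prove Theorem~\ref{main}. Let $\ell=\lceil\log_2m\rceil$ and $t_k=\Lambda^{k+1}$,
for an integer $\Lambda\geq 2$ to be chosen. With probability at least $1-\delta/3$, the run is
$U$-bounded for $U=N^2+\sqrt{3dn/\delta}$. Apply Lemma~\ref{sep}, with failure probability $\delta/(3n)$,
at each time $2t_k$ with $0\leq k<\ell$. With probability at least $1-\delta/3$, for all such $k$,
birds in different flocks at time $2t_k$ satisfy
\begin{equation}\label{gap}
\|v_i(2t_k)-v_j(2t_k)\|>\alpha/t_k,
\end{equation}
where $\alpha=(\delta/N)^{O(1)}$ does not depend on $\Lambda$. Assume that both events hold.
Choose $\Lambda=(N/\delta)^{O(1)}$ so that $\Lambda\geq(4\beta+2)/\alpha$ and
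$(2U)^{U+2}e^{-t/\tau}\leq t^{-2}$ for all $t\geq\Lambda$.

Fix a flock $F$ of the final network. By Lemma~\ref{mix}, its birds have a common limit velocity $v_F$.
Call a flock $A\subseteq F$ of $G_{t_k}$ {\em idle} if it is still a flock of $G_{t_{k+1}}$.
In that case,~(\ref{decay}) gives $\Delta_A(2t_k)\leq t_k^{-2}\leq 1/t_{k+1}$.
Moreover, for $i\in A$, the vector $v_i(t_{k+1})$ lies in the convex hull of the velocities of $A$ at time $2t_k$.
By Lemma~\ref{sight},
$$
\|v_i(2t_k)-v_F\|\leq \Delta_A(2t_k)+\|v_i(t_{k+1})-v_F\|
\leq\frac{2\beta+1}{t_{k+1}}\leq\frac{\alpha}{2t_k}.
$$
In view of~(\ref{gap}), at most one flock inside $F$ can be idle.

Let $m_k$ be the number of flocks of $G_{t_k}$ inside $F$. With at most one exception, each flock
counted by $m_{k+1}$ contains at least two of those counted by $m_k$. Hence
$m_{k+1}-1\leq(m_k-1)/2$. Since $m_0\leq m$, we have $m_\ell=1$.
This holds for every $F$, so no merger occurs after time $t_\ell=\Lambda^{\ell+1}$.

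Put $\eta=\delta/(3N^3)$ and $t_o=t_\ell+\bigl\lceil\tau\ln\bigl((2U)^{U+2}\tau/\eta\bigr)\bigr\rceil$.
We have just proved~(a). By~(\ref{decay}), every final flock satisfies
$\Delta_F(t)\leq(\eta/\tau)e^{-(t-t_o)/\tau}$ for $t\geq t_o$, which gives~(b).
Summing over $t$, we see that distances within a flock change by at most $\eta$ after time $t_o$.
With probability at least $1-\delta/3$, there is no $\eta$-near miss by time $t_o$.
If all pairs are attentive, every unlinked pair is then out of range by more than $\eta$ at time $t_o$,
so no new edge can appear inside a flock. This proves~(c), and with it Theorem~\ref{main}.
\hfill $\Box$

\section{A Lower Bound}\label{lower}

The proof above leaves room for a process that loses a constant fraction of its flocks at each stage and
shrinks their relative velocities by a polynomial factor. We now build one.
A very large flock, the {\em anchor}, serves as a frame of reference.
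In each stage we merge pairs of flocks whose velocities relative to the anchor nearly cancel.
The obstacle is that an attention rule sees only the network, and a flock that links with the anchor is lost to it.
We get around this by matching the flocks in extremal order, so that knowing
the difference of two velocities is enough to determine both.

\subsection{The instance}

In this section, $|\cdot|$ applied to a vector is the maximum norm, and a cube of radius $w$ is a ball for that norm.
Let $K$ be a large integer; the notation $o(1)$ refers to $K\to\infty$. Put $R=K^3$ and $J=K^{d+1}$.
A {\em body} is a set of $\nu$ birds, one at each point of the grid $\frac1d\mathbb{Z}^d\cap[-R,R]^d$,
linked in $G_0$ along the grid edges. The initial position of a bird is its {\em label}, and the bird with
label $0$ is the {\em center} of the body. All the bodies start superimposed.
There are $J$ free bodies. Another $JK^4$ bodies, with their centers linked in a path, form the anchor.
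Thus $n=K^{O(1)}$ and $m=J+1$. We take
$$
a_i=\rho=1/n,\qquad \bar v_i=0,\qquad \sigma=n^{-9},\qquad r_{ij}\text{ uniform in }[1,2],
$$
so the instance has size at most $N=n^9$. The averaging matrices are symmetric. The mean velocity $V_A$ of
a flock $A$ is therefore the mean of the initial velocities of its birds.

The mean velocity of a body is Gaussian, with standard deviation $\sigma_0=\sigma/\sqrt\nu$ in each coordinate.
Call a body {\em regular} if this mean has maximum norm at most $K\sigma_0$ and its birds have initial speeds
at most $\sigma n$. A body fails to be regular with a factor of two to spare with probability $e^{-\Omega(K^2)}$.
From now on, we condition on the event, of probability $1-o(1)$, that all bodies are regular and
the initial mean velocity of the anchor has maximum norm at most $\sigma_0$.
The free bodies remain independent of each other and of the anchor.
By~(\ref{rigid}), flocks are rigid up to a total error of $o(1)$. Also, no bird moves by more than $o(1)$ in $n^3$ steps.

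Let $y_a(t)$ be the position of the center of body $a$ relative to a fixed center of the anchor.
To {\em test} $a$ against $a'$ on a set $Z\subseteq\mathbb{R}^d$ is to make the center of $a$ attentive,
for one step, to the birds of $a'$ with labels in $Z$. The test {\em fires} if it creates an edge.
No pair is ever attentive outside a test. Every point of $[-R,R]^d$ is within Euclidean distance $1/2$ of a label.
Hence, as long as $|y_a-y_{a'}|\leq R-1$,
\begin{itemize}
\item the test fires if $Z$ contains the cube of radius $1$ about $y_a-y_{a'}$;
\item it does not fire if $Z$ misses the cube of radius $3$ about $y_a-y_{a'}$.
\end{itemize}

\subsection{The attention rule}

There are $L=\lfloor b\ln K\rfloor$ stages, for a small constant $b>0$. Stage $k=0,\ldots,L-1$ begins at time $t_k$,
lasts at most $n^3$ steps, and works at resolution $w_k$, where
$$
w_k=100^{k+1},\qquad t_0=\lceil Kw_0/\sigma_0\rceil,\qquad t_{k+1}=10^4K\,t_k .
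$$
We take $b$ small enough that $w_L\leq K^{1/4}$.
The flocks other than the anchor are {\em live}. At the start of stage $k$, each live flock $A$ consists of $2^k$ bodies.
One of them is its {\em head}, which represents it in all tests and whose position we denote by $y_A$.
The flock also has an {\em offset} $p_A$, with $|p_A|\leq Kw_k$, determined by the outcomes of the earlier tests.
Let $V^{(k)}$ be the mean velocity of the anchor just before stage $k$, and put $\xi_A=V_A-V^{(k)}$. We maintain the invariant
\begin{equation}\label{inv}
|y_A(t_k)-p_A-t_k\xi_A|\leq w_k/10\qquad\text{and}\qquad |t_k\xi_A|\leq R/10 .
\end{equation}
It holds for $k=0$ with $p_A=0$. It implies that $|y_A|\leq R/3$ throughout the stage, so the tests behave as described.
Each stage has three parts.

\begin{enumerate}
\item {\em Coloring.} Color the live flocks red and blue alternately, in a fixed order of their heads.
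\item {\em Sieve.} At time $t_k$, test every live flock $A$ against a body of the anchor reserved for this sieve.
The test set is the complement of the union of the cubes of radius $w_k$ about the points $p_A+10w_kj$,
for $j\in I:=\{-K,\ldots,K\}^d$. If the test fires, the anchor absorbs $A$. Otherwise
\begin{equation}\label{type}
|y_A(t_k)-p_A-10w_kj_A|\leq w_k+1
\end{equation}
for a unique $j_A\in I$, which we call the {\em type} of $A$. The rule does not know the types yet.
\item {\em Pairing.} For each $j\in I$, in decreasing lexicographic order, do the following.
\begin{enumerate}
\item Go through the pairs $(A,B)$ of remaining flocks, with $A$ red and $B$ blue, one pair per step.
Test $A$ against $B$ on the cube of radius $3w_k$ about $p_A-p_B+20w_kj$.
If the test fires, set $A\cup B$ aside for the next stage, with the head of $A$ and the offset $p_A+10w_kj$.
\item Test each remaining red flock $A$ against a spare body of the anchor on the cube of radius $3w_k$ about
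$p_A+10w_kj$. Do the same for each remaining blue flock $B$, with the cube about $p_B-10w_kj$.
\end{enumerate}
\end{enumerate}

By~(\ref{type}), a test in step 3(b) fires exactly for red flocks of type $j$ and blue flocks of type $-j$.
So, at the start of round $j$, all remaining flocks satisfy $j_A\preceq j$ and $-j_B\preceq j$ in the lexicographic order.
Again by~(\ref{type}), a test in step 3(a) fires if and only if $j_A-j_B=2j$, and this now forces $j_A=-j_B=j$.
Thus the types determine all the outcomes of the pairing. Round $j$ matches as many red flocks of type $j$ with
blue flocks of type $-j$ as possible, and the anchor absorbs the leftovers.

Let us check the invariant for a new flock $A'=A\cup B$. By~(\ref{inv}) and~(\ref{type}),
\begin{equation}\label{window}
|t_k\xi_A-10w_kj_A|\leq 1.1\,w_k+1,
\end{equation}
and likewise for $B$. The anchor outweighs all the free bodies together by a factor of $K^4$, so
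$t_k|V^{(k+1)}-V^{(k)}|\leq R/K^4\leq 1$. Since $V_{A'}=(V_A+V_B)/2$ and $j_A+j_B=0$,
we find that $|t_k\xi_{A'}|\leq 1.2\,w_k$. This gives the second inequality in~(\ref{inv}) for stage $k+1$.
By rigidity, $y_{A'}(t_{k+1})=y_A(t_k)+(t_{k+1}-t_k)\xi_{A'}+o(1)$. Therefore
$$
|y_{A'}(t_{k+1})-p_{A'}-t_{k+1}\xi_{A'}|\leq(w_k+1)+1.2\,w_k+o(1)\leq w_{k+1}/10,
$$
which is the first one. We also record a consequence of~(\ref{inv}), valid for any values of the ranges:
\begin{equation}\label{pass}
\text{if } j\in I \text{ and } |t_k\xi_A-10w_kj|\leq w_k/2, \text{ then $A$ passes the sieve with type $j$.}
\end{equation}

\subsection{Survival}

It remains to show that a constant fraction of the live flocks get paired in each stage.
For this we need to know that their velocities are still random at the next scale.
Call the flocks paired in stage $k$ the {\em parents} of that stage. Let $\mathcal F_k$ be the following information:
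all the ranges; the outcomes of all tests through stage $k$; the initial velocities of all the birds that belong to
the anchor at the end of stage $k$; and, for each parent $A$, the differences $v_i(0)-V_A$ for $i\in A$.
Only the means $V_A$ of the parents are left unknown.

\begin{lemma}\label{product}
Given $\mathcal F_k$, the means $V_A$ of the parents are independent. Each of them has a density
that is constant, up to a factor of $1+o(1)$, on a set $\Omega_A$ determined by $\mathcal F_k$, and zero elsewhere.
\end{lemma}
\begin{proof}
Changing $V_A$ amounts to boosting $A$. Let $\Omega_A$ be the set of values for which the bodies of $A$
remain regular and for which $A$, and all the flocks it was assembled from, pass their sieves with the recorded types
when their trajectories are boosted accordingly. This set is determined by $\mathcal F_k$, which fixes the motion
of the anchor and the internal motion of $A$. The recorded outcomes reveal the types, so they require
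$V_A\in\Omega_A$ for every parent. Conversely, if $V_A\in\Omega_A$ for every parent, then, by induction on the stages,
all the sieves give the recorded results and types, and hence all the pairings have the recorded outcomes.
We are thus conditioning on a product set.

The mean of a Gaussian sample is independent of the deviations from it. So the $V_A$ are independent,
with densities on $\Omega_A$ proportional to $\exp(-2^k\|V\|^2/2\sigma_0^2)$.
We have $|V^{(k)}|\leq\sigma_0+\sum_l1/t_l\leq 2\sigma_0$ and $w_k/t_k\leq(100K)^{-k}\sigma_0/K$.
By~(\ref{window}), the set $\Omega_A$ lies within $O(\sigma_0)$ of the origin and has diameter $O(w_k/t_k)$.
The exponent therefore varies by $O(1/K)$ on it.
\end{proof}

Call a parent $A$ {\em clean} if $\Omega_A$ contains every $V$ such that
$|t_k(V-V^{(k)})-10w_kj_A|\leq w_k/2$. This property is determined by $\mathcal F_k$.

\begin{lemma}\label{clean}
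With probability $1-o(1)$, no stage has more than $K^{-1/2}J$ parents that are not clean.
\end{lemma}
\begin{proof}
Put $\eta=K^{-2/3}$. Call a sieve test {\em close} if one of its pairs is at a distance in $(r,r+\eta]$, where $r$ is the range of that pair.
These pairs have never been attentive before, so their ranges are independent of the past. Only $O(1)$ of them are
within distance~$3$. A sieve test is thus close with probability $O(\eta)$. There are at most $2J$ sieve tests in all.
By Markov's inequality, with probability $1-o(1)$, at most $K^{-1/2}J$ of them are close.
We may also assume that all bodies are regular with a factor of two to spare.

Let $A$ be a parent in stage $k$ none of whose constituent flocks had a close test in an earlier stage.
By~(\ref{window}), moving $V_A$ to a point $V$ as in the definition of cleanness is a boost by a vector $u$ with
$|u|\leq 2w_k/t_k\leq 2\sigma_0/K$. The bodies remain regular. At the time of any earlier sieve, the birds of $A$ are
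displaced by at most $t_{k-1}\|u\|\leq\eta$, so that sieve is still passed, with the same type.
The boost does not change $y_A(t_k)-t_k\xi_A$, so the sieve of stage $k$ is passed with type $j_A$, by~(\ref{pass}).
Hence $A$ is clean. Each close test affects at most one parent per stage, and the lemma follows.
\end{proof}

Call a live flock in stage $k$ {\em good} if $k=0$ or both of its parents are clean. Let $\mathcal F_{-1}$
consist of the ranges and the initial velocities of the anchor. Given $\mathcal F_{k-1}$, the results of the sieve in stage $k$
are independent from one flock to another. For $k\geq 1$ this follows from Lemma~\ref{product}, because the result for a flock
depends only on the means of its two parents.
We claim that a good flock takes each type $j\in I$ with probability at least $cK^{-d}$,
for a constant $c\in(0,1)$ that does not depend on $b$.

For $k=0$, the vector $t_0\xi_A$ is Gaussian, up to the negligible effect of conditioning on regularity.
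Its standard deviation is $(1+o(1))Kw_0$ and its mean is $O(Kw_0)$, so the claim follows from~(\ref{pass}).
Now let $A,B$ be clean parents in stage $k$, paired into $A'$. By Lemma~\ref{product} and~(\ref{window}), the vector
$\zeta_A=(t_k\xi_A-10w_kj_A)/w_k$ lies in the cube of radius $2$ about the origin and has density $\Omega(1)$ on the cube of radius $1/2$.
The same is true of the independent vector $\zeta_B$. Their average therefore has density $\Omega(1)$ on the cube of radius $1/4$.
This average differs from $t_k\xi_{A'}/w_k$ by a vector that is determined by $\mathcal F_k$ and has norm at most $1/100$.
For any $j\in I$, condition~(\ref{pass}) in stage $k+1$ asks that $t_k\xi_{A'}/w_k$ lie in a certain cube of radius $1/(200K)$,
contained in the cube of radius $1/8$ about the origin. This proves the claim.

Let $X_k$ be the number of live flocks after $k$ stages, so that $X_0=J$. Suppose that $X_k\geq K^{-1/4}J$
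and that at most $K^{-1/2}J$ of these flocks are not good; this event is determined by $\mathcal F_{k-1}$.
Each color then has at least $X_k/3$ good flocks, and $X_kK^{-d}\geq K^{3/4}$. By Chernoff's bound, with probability
$1-e^{-\Omega(K^{3/4})}$, each color has at least $cX_k/(6K^d)$ flocks of every type. It follows that $X_{k+1}\geq cX_k/6$.
Choose $b$ small enough that $(c/6)^L\geq K^{-1/4}$. By induction and Lemma~\ref{clean}, we have $X_L>0$ with probability $1-o(1)$.
A merger then takes place at or after time $t_{L-1}\geq K^{L-1}$. Since $N$ and $m$ are both $K^{\Theta(1)}$, we have shown the following.

\begin{mdframed}
\begin{theorem}\label{LB}
For any fixed $d\geq 1$ and infinitely many $N$, there is an instance of size at most $N$, with permanent links,
equal weights, ranges uniform in $[1,2]$, and a suitable attention rule, in which, with probability $1-o(1)$,
two flocks merge after time $N^{\Omega(\log N)}$.
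\end{theorem}
\end{mdframed}

\section{Two Variants}\label{variants}

\subsection{Slow birds on a line}

The tower-of-twos in~\cite{ChFlock} is built from slow birds on a line. In that setting, a flock can always be
boosted away from its neighbor, and there is no need to perturb the ranges.

\begin{mdframed}
\begin{theorem}\label{line}
Let $d=1$. Suppose that links are permanent, all pairs are always attentive, all ranges equal $1$, and $G_0$ joins the birds
within distance $1$. Perturb only the velocities, and assume that all perturbed speeds are at most $\rho^2/(4n^5)$
with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, statements (a) and (b) of
Theorem~\ref{main} hold with $t_o=(N/\delta)^{O(1)}$.
\end{theorem}
\end{mdframed}

\begin{proof}
When the speed bound holds, no edge is ever longer than $2$, by~(\ref{rigid}). A bird lying between two linked birds is
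then linked to one of them, so the flocks span disjoint intervals. Two birds in different flocks at time $t$
have always been more than $1$ apart, so they have never changed order.

Repeat the proof of Lemma~\ref{sep} with two changes. In the event $E$, replace the absence of near misses by the speed bound
and the condition $x_i(t)>x_j(t)$. Let $A$ be the union of the flock of $i$ and all the flocks to its right.
Boosting $A$ to the right only increases the distances across the cut at times up to $t$. It thus preserves $G_0,\ldots,G_t$,
as well as the order of the flocks, from which $A$ can be read off. The term $\eta/t$ drops out of the definition of $\gamma$.
We obtain a separation $\gamma=(\delta/N)^{O(1)}$ that does not depend on $t$.
Take $t=\lceil4\beta/\gamma\rceil$. By Lemma~\ref{sight}, birds in different flocks at time $t$ have different limit velocities,
so they never merge. Statement~(b) follows as in~\S\ref{last}.
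\end{proof}

\subsection{Links that break}

Suppose now that an edge $\{i,j\}$ of $G_{t-1}$ may be absent from $G_t$, but only if $\|v_i(t)-v_j(t)\|\geq\theta$,
where $1/N\leq\theta\leq 1$. This covers the hysteresis rule of~\cite{ChFlock}, with threshold $\theta$,
and the locking rule suggested in~\cite[\S3.1]{CK1}.

Noise at time $0$ is no longer enough, because a flock can average it away and then split.
For example, take $d=1$, $\theta=1$, $a_i=1/4$, ranges in $[1,2]$, and $\sigma=k^{-2}$ for a large integer $k$.
Drop an edge as soon as it is out of range and the rule permits. Birds $1,2$ are linked and nominally at rest at $0$ and $10$.
Birds $3,4$ are linked, have nominal velocity $100$, and are due at $0$ and $-90$ at time $k$.
With probability $1-o(1)$, bird $3$ meets bird $1$ at time $k$, bird $4$ meets bird $2$ at time $k+1$, and all edges are gone at time $k+2$.
Birds $1$ and $2$ are then about $15$ apart, and a direct computation gives
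$$
v_1-v_2=2^{-k}\sigma\bigl(5(g_1-g_2)+3(g_3-g_4)\bigr)/16 .
$$
With probability close to $1/2$, they merge after $2^{\Omega(k)}$ steps, although the size is $O(k^2)$.

The remedy is to apply the perturbation a little later. Let the system run unperturbed, with any ranges in $[0,N]$, until time $t^*$.
Once $G_{t^*}$ is formed, add $\sigma g_i$ to each $v_i(t^*)$ and draw the random ranges.

\begin{mdframed}
\begin{theorem}\label{break}
Suppose that links break only at relative speed at least $\theta$ and that the weights $a_i$ are fixed. There is a time $t^*=N^{O(1)}$
with the following property. If the perturbation is applied at time $t^*$, with
$1/N\leq\sigma\leq c\,\theta/\sqrt{\ln(n/\delta)}$ for a small constant $c>0$, then, with probability at least $1-2\delta$,
no edge is lost after $t^*$ and statements (a), (b), (c) of Theorem~\ref{main} hold with $t_o=(N/\delta)^{O(\log n)}$.
\end{theorem}
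\end{mdframed}

\begin{proof}
If an edge is lost at time $t\leq t^*$, then its flock in $G_{t-1}$ had velocity diameter at least $\theta$ at time $t-1$.
Some edge of that flock then had relative speed at least $\theta/n$. Write $I-P^2=(I-P)(I+P)$ and recall that
the spectrum of $I+P$ is at least $2\rho$. By the identity in~(\ref{dirichlet}), the quantity $\sum_i\|v_i\|^2/a_i$ never increases,
and it drops by at least $2\rho\theta^2/n^2$ in that step. So there are at most $N^{O(1)}$ times at which an edge is lost,
and fewer than $n^2$ switches between two of them. These bounds do not depend on $t^*$.

Consider the auxiliary run in which links are declared permanent after time $t^*$. It has at most $U=N^{O(1)}$ switches.
With probability at least $1-\delta$, we have $\sigma\|g_i\|\leq\theta/4$ for all $i$. The proof of parts (i) and (ii) of
Lemma~\ref{sight} then applies to this run, with one change: the perturbation starts a new stretch and adds at most
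$t^*\theta/4$ to $\max_i\|z_i\|$. For $t>t^*$ and any edge $\{i,j\}$ of $G_{t-1}$, it follows that
$$
t\,\|v_i(t)-v_j(t)\|\leq\|x_i(t)-x_j(t)\|+\|z_i(t)\|+\|z_j(t)\|\leq 3\beta+t^*\theta/2 .
$$
If $t^*=\lceil6\beta/\theta\rceil$, the relative speed is less than $\theta$. No edge is then eligible to break, and
the true run coincides with the auxiliary one. It remains to apply Theorem~\ref{main} to the state at time $t^*$,
which is an instance of size $N^{O(1)}$.
\end{proof}

\end{document}
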